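# Stochastic Stability of Mixed Rule Profiles under Random Stakes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular mixed equilibria of a fixed game are unstable under aggregate log-monotonic (exponential weights) dynamics with Lipschitz learning rates. It is shown that they can become stochastically asymptotically stable when each player's payoffs are multiplied every period by a positive random number, although this changes no preference. This never happens if only two players mix. In almost every potential game it can be arranged exactly when at least three players mix and their rules are not local strategic complements for any cone ordering. An exact criterion is also obtained for almost every game with two rules per player. If the drawn games are unrestricted, every regular equilibrium of the average game can be stabilized. All stability statements are local.

**Keywords** Rules, stochastic dynamics, mixed equilibria, potential games, products of random matrices. *JEL Classification* C62, C72, C73, D83.

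## 1 Introduction

We study the model of Germano (2004), in which a game is drawn independently each period and populations of agents reweight finitely many rules according to their payoffs. Germano shows that much of the long run behavior can be read off the average game. In particular, its strict equilibria are stochastically asymptotically stable. His stability result, Proposition 3, is confined to pure profiles, and his Example 5 exhibits a mixed equilibrium from which the random draws drive the process away. We ask how far the result can be extended to mixed profiles. Throughout, learning rates are Lipschitz and equilibria are regular.

If the drawn games may be chosen freely, every regular equilibrium is stable in some environment with the given average game. Our main question concerns a much narrower kind of randomness. Suppose that the game is always the same and only the *stakes* vary, so that each player's payoffs are multiplied by a positive random number. All drawn games then represent the same von Neumann–Morgenstern preferences. Equivalently, the players use exponential weights with random positive learning rates. A regular mixed equilibrium is unstable in each of these games, and in their average.

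We show that it remains unstable under every distribution of stakes if only two players mix. The same holds if the players' rules are local strategic complements for some ordering by cones. In almost every potential game, with any numbers of players and rules, these are the only obstructions: all other equilibria can be stabilized simultaneously. The stakes can be independent across players and equal to one with probability arbitrarily close to one. In almost every game with two rules per player, a mixed equilibrium can be stabilized if and only if the rules are not complements and the matrix of interactions has a negative principal minor. Both classifications follow from one criterion for a finite sequence of stakes to cancel every deviation from equilibrium to first order.

The results relate to three lines of work. First, only strict equilibria are asymptotically stable under the multi-population replicator dynamics (see Ritzberger and Weibull (1995)). Giannou, Vlatakis-Gkaragkounis, and Mertikopoulos (2021) and Cauvin, Legacci, and Mertikopoulos (2025) extend this principle to stochastic regularized learning, under assumptions that keep the noise from vanishing at equilibrium. Random stakes leave the equilibrium indifferences intact, and we find that the principle then fails.

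Second, stabilization by noise is classical for linear systems (Arnold, Crauel, and Wihstutz (1983)). For single populations with random payoffs, see Zheng, Li, Lessard, and Tao (2017) and Kroumi (2026). Time-varying gains have also long been used in decentralized control (Anderson and Moore (1981)). The closest work is Shugart and Altschuler (2025). They make gradient descent-ascent converge in two-player zero-sum problems by using occasional *negative* steps, and they show that negative steps are necessary in bilinear problems. Our Proposition 2 uses their two-step identity. Proposition 3(a) extends the failure of positive steps, in our random setting, to general-sum two-player games. Proposition 4 shows that with three players positive steps can suffice.

Third, Castelani, Cossich, Santana, and Viscovini (2021) relate controllability to invariant cones in exterior powers, for connected semigroups of matrices of determinant one. We use cones of the same kind. Our semigroup contains singular matrices, and the main step is to exclude every exterior power except the first and the last.

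Section 2 sets up the model. Section 3 gives the results and two examples, and Section 4 discusses what is left open.

## 2 Framework and Preliminary Notions

Players $i=1,\dots,n$ have finite sets of rules $R_i$, with $R=\times_iR_i$. Only the payoffs that a drawn game induces on $R$ matter, so we regard a game $\gamma$ as a list of functions $\gamma^i:R\to\mathbb R$, extended multilinearly. An **environment** is a compactly supported probability measure $\mu$ on games, and its mean $\gamma_\infty$ is the **average game**. Every such $\mu$ occurs in Germano's framework, by taking the rules to be constant actions.

The games $\gamma_1,\gamma_2,\dots$ are drawn independently from $\mu$. The **stochastic dynamics** is

$$\rho^i_t(r^i)\ \propto\ \rho^i_{t-1}(r^i)\,\exp\big(\alpha^i(\rho_{t-1})\,\gamma^i_t(r^i,\rho^{-i}_{t-1})\big),\tag{1}$$

where the $\alpha^i$ are fixed positive Lipschitz functions, for instance constants. A profile is a **zero** if (1) fixes it for $\mu$-almost every game.

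**Definition 1** *A zero $\rho^*$ is **stochastically stable** if, for every neighborhood $U$ of $\rho^*$, $P[\rho_t\in U\text{ for all }t]\to1$ as $\rho_0\to\rho^*$. Otherwise it is **stochastically unstable**. It is **stochastically asymptotically stable** if it is stochastically stable and $P[\rho_t\to\rho^*]\to1$ as $\rho_0\to\rho^*$.*

**Definition 2** *In a **stakes environment**, $\gamma^i_t=\lambda^i_t\gamma^i_\infty$, where the vectors $\lambda_t$ are i.i.d. in a compact subset of $(0,\infty)^n$ and $E\lambda^i_t=1$. A Nash equilibrium of $\gamma_\infty$ is **stabilizable by stakes** if it is stochastically asymptotically stable in some stakes environment.*

Every Nash equilibrium of $\gamma_\infty$ is a zero in every stakes environment.

Fix an equilibrium $\rho^*$ that is mixed, by which we mean not pure. Let $V_i$ be the space of functions on the support of $\rho^{*i}$ with mean zero under $\rho^{*i}$, with the inner product of $L^2(\rho^{*i})$. Put $V=\oplus_iV_i$, $d_i=\dim V_i$ and $d=\dim V$, and let $P_i$ be the projection on $V_i$. Player $i$ mixes if $d_i>0$. The **interaction matrix** $M(\gamma)$ has blocks $M_{ij}:V_j\to V_i$ given by $M_{ii}=0$ and

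$$\langle u,M_{ij}v\rangle=E_{r\sim\rho^*}\big[u(r^i)\,v(r^j)\,\gamma^i(r)\big],\qquad i\ne j.$$

We write $M=M(\gamma_\infty)$. In a potential game, by which we mean an exact one, $M$ is symmetric.

Every matrix $H$ with zero diagonal blocks is an interaction matrix. Take orthonormal bases $(e^i_a)$ of the $V_i$, extended by zero to the unused rules, and put

$$\gamma_H^i(r)=\sum_{j\neq i}\sum_{a,b}(H_{ij})_{ab}\,e^i_a(r^i)\,e^j_b(r^j).\tag{2}$$

Then $M(\gamma_H)=H$, and every rule earns zero against $\rho^{*-i}$. If $H$ is symmetric, $\gamma_H$ is a potential game.

The equilibrium is **regular** if every unused rule earns strictly less than the equilibrium payoff and $M$ is invertible. Invertibility forces $d_i\le d/2$, so at least two players mix. Almost every game, and almost every potential game, has finitely many equilibria, all regular (Harsanyi (1973); Swenson, Murray, and Kar (2020)).

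**Definition 3** *$M$ is **cooperative** if there are closed convex cones $K_i\subset V_i$, containing no line and not all equal to $\{0\}$, with $M_{ij}K_j\subset K_i$ for all $i,j$. It is **nondegenerate** if $\operatorname{tr}M^3\ne0$ and $M,P_1,\dots,P_n$ generate the algebra of all linear maps of $V$.*

In the cooperative case, an upward shift by one player makes upward shifts more attractive to the others. We call an eigenvalue **leading** if it is nonzero, algebraically simple, and strictly larger in modulus than all the others. A leading eigenvalue of a real matrix is real.

## 3 Stochastic Stability of Mixed Profiles

### 3.1 Linearization

Let $\rho^*$ be a regular mixed equilibrium of $\gamma_\infty$ and a zero of (1). For $\rho$ near $\rho^*$, let $x^i$ be the orthogonal projection on $V_i$ of the function $\log(\rho^i/\rho^{*i})$ on the support of $\rho^{*i}$. Let $z$ list the weights on the unused rules. Then $y=(x,z)$ are local coordinates, and the face $z=0$ is invariant.

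The dynamics adds to $x^i$ the projection of $\alpha^i(\rho)\gamma^i_t(\cdot,\rho^{-i})$, which vanishes at $\rho^*$. Hence, uniformly in the drawn game,

$$y_t=\begin{pmatrix}A_t&*\\0&\Delta_t\end{pmatrix}y_{t-1}+O(|y_{t-1}|^2),\qquad A_t=I+\sum_i\alpha^i(\rho^*)P_iM(\gamma_t).\tag{3}$$

The matrix $\Delta_t$ is diagonal. Its entry for an unused rule $r^i$ has logarithm $\alpha^i(\rho^*)[\gamma_t^i(r^i,\rho^{*-i})-\gamma_t^i(\rho^*)]$, which has negative mean.

Write $A_{s,u}=A_s\cdots A_{u+1}$, with $A_{s,s}=I$. By Furstenberg and Kesten (1960), $t^{-1}\log\|A_{t,0}\|$ converges almost surely to

$$\chi=\inf_{t\ge1} t^{-1}E\log\|A_{t,0}\|\in[-\infty,\infty).$$

The following principle is of a familiar kind. We prove it because we need singular matrices and nonrandom initial conditions. The count of record times in part (b) is the idea of Pliss (1972).

**Proposition 1** *Let $\rho^*$ be a regular mixed equilibrium of $\gamma_\infty$ and a zero of (1).*

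*(a) If $\chi<0$, then $\rho^*$ is stochastically asymptotically stable.*

*(b) If $\chi>0$, then $\rho^*$ is stochastically unstable.*

**Proof.** (a) Put $m_T=\max(\|A_{T,0}\|,\|\Delta_T\cdots\Delta_1\|)$. The variables $T^{-1}\log m_T$ are uniformly bounded above and converge to a negative limit. By Fatou's lemma and monotone convergence, there are $T$ and $\eta>0$ with $E\log(m_T+2\eta)<0$.

Rescale $z$ so that the off-diagonal block of every $T$-step product in (3) has norm at most $\eta$. There are then $\delta,C>0$ such that $|y_0|\le\delta$ implies $|y_T|\le(m_T+2\eta)|y_0|$, and $|y_s|\le C|y_0|$ for $s\le T$.

Successive blocks of $T$ periods give i.i.d. copies of $m_T+2\eta$. Their partial products tend to zero and so have an almost surely finite supremum $Z\ge1$. On the event $Z|y_0|\le\delta$ we get $\sup_t|y_t|\le CZ|y_0|$ and $y_t\to0$. This proves (a).

(b) We work on the face $z=0$. There $x_t=A_tx_{t-1}+e_t$, with $|e_t|\le C_0|x_{t-1}|^2$ whenever $|x_{t-1}|\le\delta_0$. Put $c=3\chi/4$ and $\varepsilon=\chi/8$, and choose $\Lambda$ with $\|A_t\|\le e^\Lambda$.

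Call $T\ge1$ a *record* if $b_T=\log\|A_{T,0}\|-cT$ is at least $b_s$ for all $0\le s\le T$. The increments of $b$ are at most $\Lambda$, and $b_T/T\to\chi/4$. So records almost surely have lower density at least $2\eta$, where $\eta=\chi/(8\Lambda)$.

Choose $m$ with $E\log\|A_{m,0}\|<m(\chi+\varepsilon/2)$, and then $\theta>0$ with $E\|A_{m,0}\|^\theta\le e^{\theta m(\chi+\varepsilon/2)}$. By independence and submultiplicativity, the identically distributed variables

$$Z_u=\sup_{s\ge u}\|A_{s,u}\|e^{-(\chi+\varepsilon)(s-u)}$$

have a finite moment of order $\theta$. Call $T$ *tame* if $Z_u\le Ce^{\varepsilon(T-u)}$ for all $u\le T$. For large $C$, Markov's inequality shows that each $T$ is tame with probability at least $1-\eta/2$. Thus, for large $N$, the expected number of tame records up to $N$ is at least $\eta N$.

Put $C_1=4CC_0/(1-e^{-\chi/4})$, and fix $\delta_1>0$ with $2\delta_1\le\delta_0$ and $C_1\delta_1\le1/(2\sqrt d)$. Suppose that $T$ is a tame record and that $\delta=\|A_{T,0}\|\,|x_0|\le\delta_1$. We claim that

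$$|x_s-A_{s,0}x_0|\le C_1\delta^2e^{-c(T-s)},\qquad s\le T.\tag{4}$$

Since $T$ is a record, $|A_{u,0}x_0|\le\delta e^{-c(T-u)}$. If (4) holds before time $s$, then $|x_u|\le2\delta e^{-c(T-u)}$ for $u<s$. The left side of (4) is therefore at most

$$\sum_{u=1}^s\|A_{s,u}\|\,|e_u|\le4CC_0\delta^2e^{(\varepsilon-2c)(T-s)}\sum_{u=1}^se^{(\chi+2\varepsilon-2c)(s-u)}.$$

As $\chi+2\varepsilon-2c=-\chi/4$ and $\varepsilon\le c$, the claim follows by induction.

Let $v_1,\dots,v_d$ be an orthonormal basis of $V$. For a tame record $T\le N$, put $k=\lceil\log\|A_{T,0}\|\rceil$, so that $1\le k\le\Lambda N+1$. Some $j$ has $|A_{T,0}v_j|\ge\|A_{T,0}\|/\sqrt d$. By (4), the orbit from $\delta_1e^{-k}v_j$ reaches norm at least $\delta_2=\delta_1/(2e\sqrt d)$.

Each $k$ arises from at most $1+1/c$ records, because $\log\|A_{T,0}\|$ increases by at least $c$ between records. Hence, for large $N$,

$$\sum_{1\le k\le\Lambda N+1}\ \sum_{j=1}^d P\Big[\sup_t|x_t|\ge\delta_2\ \Big|\ x_0=\delta_1e^{-k}v_j\Big]\ge\frac{\eta N}{1+1/c}.$$

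Stochastic stability would make the summands tend to zero as $k\to\infty$, and the sum would be $o(N)$. $\square$

If the same game is drawn every period, $A_t-I$ is invertible with trace zero. It has a nonzero eigenvalue with nonnegative real part, so $\chi>0$. Regular mixed equilibria are thus unstable under the deterministic average dynamics. (This includes the equilibrium of Germano's Example 5, which is described there as stable under that dynamics.) With unrestricted random games, the conclusion can always be reversed.

**Proposition 2** *Let $\rho^*$ be a regular mixed equilibrium of a game $\gamma_\infty$, and let $0<\epsilon<1$. There is a finitely supported environment with average game $\gamma_\infty$, drawing $\gamma_\infty$ with probability at least $1-\epsilon$, in which $\rho^*$ is stochastically asymptotically stable.*

**Proof.** Take basis vectors $u\in V_i$ and $v\in V_j$ with $i\ne j$. The matrix $F=uv^\top+vu^\top$ has zero diagonal blocks, and

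$$(I+F)(I-F)=I-uu^\top-vv^\top.$$

Choose finitely many such pairs covering the orthonormal basis of $V$. The product of the resulting projections is zero.

By (2) and (3), each factor $I\pm F$ is the matrix $A_t$ of some game $\gamma_\infty+\gamma_H$. Spread probability $\epsilon$ evenly over these games and their reflections $\gamma_\infty-\gamma_H$, and put the rest on $\gamma_\infty$. The mean is $\gamma_\infty$, and $\rho^*$ is a zero. Almost surely the sequence with product zero is eventually drawn, so $\chi=-\infty$. $\square$

### 3.2 Obstructions under Random Stakes

Call a matrix $D=\sum_iD_iP_i$ **positive** if all the scalars $D_i$ are positive. In a stakes environment, $A_t=I+DM$ with $D_i=\alpha^i(\rho^*)\lambda^i_t$. Put $N_i=P_iM$, so that $N_i^2=0$ and $DM=\sum_iD_iN_i$.

**Proposition 3** *A regular mixed equilibrium is stochastically unstable in every stakes environment if one of the following holds:*

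*(a) exactly two players mix;*

*(b) $M$ is cooperative;*

*(c) $\det(I+DM)>1$ for every positive $D$.*

**Proof.** In each case we show that $\chi>0$, using that the stakes lie in a compact subset of $(0,\infty)^n$.

(a) Let players 1 and 2 mix. Take a complex eigenvector $(u,v)$ of $M$, so that $M_{12}v=\omega u$ and $M_{21}u=\omega v$. All of $u,v,\omega$ are nonzero. Replacing $(v,\omega)$ by $(-v,-\omega)$ if necessary, assume $\operatorname{Re}\omega\ge0$. On the vectors $(\xi u,\zeta v)$, a step acts by

$$\xi'=\xi+D_1\omega\zeta,\qquad\zeta'=\zeta+D_2\omega\xi.$$

If $\operatorname{Re}\omega^2\le0$, the determinant $1-D_1D_2\omega^2$ has modulus greater than one, so $\chi>0$.

Otherwise $\theta=|\arg\omega|<\pi/4$. The sector $\Sigma=\{q\ne0:|\arg q|\le\theta\}$ is closed under sums, inverses and positive multiples. If $q=\xi/\zeta\in\Sigma$, then

$$\xi'/\zeta'=(q^{-1}+D_2\omega)^{-1}+D_1(\omega^{-1}+D_2q)^{-1}\in\Sigma.$$

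Put $\kappa=|\omega|\cos2\theta>0$. Taking the real parts of $\xi'/\xi$ and $\zeta'/\zeta$ gives

$$\frac{|\xi'\zeta'|}{|\xi\zeta|}\ge(1+D_1\kappa/|q|)(1+D_2\kappa|q|)\ge1+D_1D_2\kappa^2.$$

So the orbit of $\xi=\zeta=1$ grows exponentially.

(b) The cone $K=\oplus_iK_i$ is preserved by each $N_i$. Let $\ell$ be a linear functional that is positive on $K\setminus\{0\}$. Since $M$ is invertible, compactness gives $\kappa>0$ with $\ell(Mx)\ge\kappa\ell(x)$ on $K$. Each step preserves $K$ and multiplies $\ell$ by at least $1+\kappa\min_iD_i$.

(c) Use $\|A_{t,0}\|^d\ge|\det A_{t,0}|$. $\square$

### 3.3 Stabilization by Random Stakes

We now come to the main result.

**Proposition 4** *Let $\rho^*$ be a regular mixed equilibrium. Suppose that $M$ is nondegenerate and that $M_{ij}M_{ji}$ has a leading eigenvalue for some pair $i,j$. The following are equivalent:*

*(i) some finite product of matrices $I+DM$, each with $D$ positive, is zero;*

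*(ii) $M$ is not cooperative, and $I+DM$ is singular for some positive $D$.*

*If they hold, there is a finite set $L\subset(0,\infty)$ such that $\rho^*$ is stochastically asymptotically stable in every stakes environment in which the players' stakes are independent and each takes every value in $L$ with positive probability.*

We use two classical facts.

**(F1)** A complex Lie algebra of traceless $d\times d$ matrices that acts irreducibly on $\mathbb C^d$ and contains a matrix of rank one is either $\mathfrak{sl}(d,\mathbb C)$ or the symplectic algebra of a nondegenerate alternating form (Guillemin, Quillen, and Sternberg (1967)).

**(F2)** If a matrix preserves a closed convex cone that has nonempty interior and contains no line, then its spectral radius is one of its eigenvalues (Birkhoff (1967)).

**Proof.** Assume (i). Some factor is singular, and the proof of Proposition 3(b) shows that $M$ is not cooperative. Let $L$ consist of the numbers $D_i/\alpha^i(\rho^*)$ occurring in the product. The corresponding sequence of stakes is almost surely drawn at some time, so $\chi=-\infty$ and Proposition 1(a) applies.

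It remains to derive (i) from (ii). Label the given pair $1,2$. Let $\nu=\nu_1,\nu_2,\dots,\nu_m$ be the nonzero eigenvalues of $M_{12}M_{21}$, with multiplicity, where $\nu$ is the leading one.

*Step 1. The $N_i$ generate the Lie algebra $\mathfrak{sl}(V)$.* Let $\mathfrak g$ be the Lie algebra they generate, and put $Y_l=(N_1N_2)^lN_1$. Since $N_1^2=0$,

$$[[Y_l,N_2],N_1]=2Y_{l+1}.$$

So $p(N_1N_2)N_1\in\mathfrak g$ for every real polynomial $p$. Now $N_1$ maps $V$ onto $V_1$, where $N_1N_2$ acts as $M_{12}M_{21}$. Choosing $p$ to give the spectral projection for $\nu$, we obtain an element of rank one.

A complex subspace invariant under all the $N_i$ is invariant under $M=\sum_iN_i$, and hence under $P_i=N_iM^{-1}$. By nondegeneracy it is zero or the whole space. Finally, $M\in\mathfrak g$ and $\operatorname{tr}M^3\ne0$, whereas every element of a symplectic algebra has a spectrum symmetric about zero. The claim follows from (F1), applied to the complexification of $\mathfrak g$.

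*Step 2. If (i) fails, some exterior power has an invariant cone.* Let $S$ be the set of all products as in (i), including the empty product $I$. Its closure $\bar S$ contains the products with nonnegative $D$. Choose $g\in S$ of minimal rank $k$, and suppose that $k\ge1$.

The map $\wedge^kg$ has rank one, say $\wedge^kg=w\otimes\varphi$. For $h\in S$, the matrix $ghg$ again has rank $k$, so

$$0\ne\wedge^k(ghg)=\varphi\big((\wedge^kh)w\big)\;w\otimes\varphi.$$

Multiplying every $D$ in $h$ by a common factor in $[0,1]$ joins $h$ to $I$ within $S$. Therefore $\varphi((\wedge^kh)w)$ has the same sign for all $h\in S$.

Let $K$ be the closed convex cone generated by the vectors $(\wedge^kh)w$, $h\in S$. It is nonzero, lies in a half-space, and is preserved by $\wedge^kh$ for all $h\in\bar S$. The subspaces $K-K$ and $K\cap(-K)$ are invariant under $\wedge^k(I+sN_i)$ for $s\ge0$. Differentiating at $s=0$ shows that they are invariant under $\mathfrak g=\mathfrak{sl}(V)$, which acts irreducibly on $\wedge^kV$. Thus $K$ has nonempty interior and contains no line. By (F2),

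$$\text{for every }h\in\bar S,\text{ the spectral radius of }\wedge^kh\text{ is an eigenvalue of }\wedge^kh.\tag{5}$$

Suppose that $k=1$. Then $K$ is preserved by $N_i=\lim_{s\to\infty}(I+sN_i)/s$. The cones $K_i=K\cap V_i$ satisfy $M_{ij}K_j\subset K_i$, and they are not all zero because $\sum_iN_iw=Mw\neq0$. So $M$ is cooperative, contrary to (ii). Also $k\ne d$, since $S$ contains a singular matrix. Hence $2\le k\le d-1$.

*Step 3. A path of matrices.* We construct $h(s)\in\bar S$, $s\ge0$, with eigenvalues $\beta_1(s),\dots,\beta_d(s)$.

If $\nu>0$, take $h(s)=I+s(N_1+N_2)$. Its eigenvalues are $1\pm s\sqrt{\nu_l}$, $l\le m$, together with $d-2m$ ones. Let $\beta_1=1-s\sqrt\nu$.

If $\nu<0$, take $h(s)=(I+sN_1)(I+sN_2)$. Its characteristic polynomial is

$$\det\big(\beta(I-sN_1)-(I+sN_2)\big)=(\beta-1)^{d-2m}\prod_{l=1}^m\big((\beta-1)^2-s^2\nu_l\beta\big).$$

So its eigenvalues are ones and the roots of $\beta+1/\beta=2+s^2\nu_l$. Let $\beta_1$ be the root for $\nu$ that is less than $-1$ when $s>2|\nu|^{-1/2}$. The spectrum is closed under inversion and has product one, so $\wedge^kh(s)$ and $\wedge^{d-k}h(s)$ have the same eigenvalues. To contradict (5) in this case, we may therefore assume $1\le k\le d/2$.

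Let $\tau(s)$ be the $k$-th largest of $|\beta_2(s)|,\dots,|\beta_d(s)|$. In both cases the eigenvalues can be labelled so that the following hold.

1. Each $\beta_j$ is continuous, with $\beta_j(0)=1$. There is $s_j\in(0,\infty]$ such that $\beta_j$ is analytic and nonzero on $(0,s_j)$, and real and negative on $(s_j,\infty)$.
2. We have $s_1<\infty$, and $s_j>s_1$ for $j\neq1$. The only exception is the root $1/\beta_1$ when $\nu<0$, for which $s_j=s_1$.
3. If $j\ne1$, $s>s_1$ and $s\ge s_j$, then $|\beta_j(s)|<|\beta_1(s)|$.
4. For large $s$, $|\beta_1(s)|>\tau(s)$.

Indeed, the finite $s_j$ are the numbers $\nu_l^{-1/2}$ with $\nu_l>0$ in the first case, and $2|\nu_l|^{-1/2}$ with $\nu_l<0$ in the second. Properties 2 and 3 then follow from $|\nu_l|<|\nu|$ for $l>1$. For property 4, $\beta_1$ eventually has strictly the second largest modulus in the first case, where $k\ge2$. It eventually has strictly the largest modulus in the second case.

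*Step 4. The path violates (5).* The eigenvalues of $\wedge^kh(s)$ are the products $\prod_{j\in J}\beta_j(s)$ with $|J|=k$. Call $J$ *maximal* at $s$ if its product has the largest modulus. Put

$$s^*=\inf\{s>s_1:|\beta_1(s)|>\tau(s)\}.$$

Arbitrarily close to $s^*$, on its right, there are open intervals $U$ on which $|\beta_1|>\tau$. Take $U$ to lie below every $s_j$ that exceeds $s^*$. On $U$ all eigenvalues are nonzero, and every maximal set contains the index 1.

If $U$ is close enough to $s^*$, no maximal set contains an index $j\ne1$ with $s_j\le s^*$. There are two cases.

- If $s^*>s_1$, then $|\beta_j(s^*)|<|\beta_1(s^*)|=\tau(s^*)$, so $|\beta_j|<\tau$ nearby.
- If $s^*=s_1$, then $\nu<0$ and $\beta_j=1/\beta_1$ has modulus less than one on $U$. At least $d/2\ge k$ eigenvalues have modulus at least one.

By (5), some fixed $J$ is maximal and has a positive product at uncountably many $s\in U$. At these points $p=\prod_{j\in J\setminus\{1\}}\beta_j$ is negative. But $p$ is analytic and nowhere zero on $(0,\sup U)$. Its imaginary part has uncountably many zeros and so vanishes identically. Since $p$ is continuous and $p(0)=1$, it is positive throughout. This contradiction shows that the minimal rank is zero. $\square$

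Any finite set $L\subset(0,\infty)$ lies in the support of a finitely supported distribution on $(0,\infty)$ with mean one. Mixing that distribution with the point mass at one, we can make stakes other than one as rare as we like. By taking unions of the sets $L$, one environment serves any finite number of equilibria that satisfy Proposition 4(i).

The stability does not depend on exact cancellation. We have

$$\chi=\inf_{t\ge1,\ \eta>0}t^{-1}E\log(\|A_{t,0}\|+\eta),$$

so $\chi$ is upper semicontinuous in $M$ and in the distribution of stakes on a fixed compact set. A regular equilibrium moves continuously with the game. Hence $\chi<0$ survives small changes of the game, and it survives replacing the atoms by narrow densities.

### 3.4 Potential Games and Games with Two Rules

In two large classes of games the hypotheses of Proposition 4 hold generically, and Proposition 3 supplies the converse.

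**Lemma 1** *For almost every game, and for almost every potential game, the following holds at each equilibrium where at least three players mix. The matrix $M$ is nondegenerate, and $M_{ij}M_{ji}$ has $d_i$ distinct nonzero eigenvalues whenever $i\ne j$ and $0<d_i\le d_j$.*

**Proof.** Fix the supports and ignore the players who do not mix. By generic regularity we may assume $d_1=\max_id_i\le d/2$. Each required property fails on an algebraic set of matrices. We first show that each holds for some symmetric matrix with zero diagonal blocks.

For the trace condition, fill the off-diagonal blocks with ones. For the eigenvalue condition, use rectangular diagonal blocks with distinct positive entries.

For the algebra condition, let each $M_{1j}$, $j>1$, send the basis vectors of $V_j$ to positive multiples of distinct basis vectors of $V_1$. Do this so that every basis vector of $V_1$ is reached and the diagonal matrix $\sum_jM_{1j}M_{j1}$ has distinct entries. Fill the off-diagonal blocks among the other players with ones. The generated algebra contains the projection $Q$ on each basis vector of $V_1$. Through $M_{j1}QM_{1j}$ it contains the projections on all the other basis vectors. The graph of nonzero entries of $M$ is connected, so the algebra contains every matrix unit.

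Now consider the pairs $(\rho^*,\gamma)$ in which $\rho^*$ has the given supports and each player is indifferent on his support. The profile has $d$ degrees of freedom and imposes $d$ independent linear conditions on $\gamma$. So these pairs form a manifold of the same dimension as the space of games, or of potential games.

For fixed $\rho^*$, (2) shows that $\gamma\mapsto M(\gamma)$ maps linearly onto all matrices, or all symmetric matrices, with zero diagonal blocks. By Fubini's theorem the exceptional pairs form a null set. Its image under the smooth projection to games is also null. $\square$

**Corollary 1** *For almost every potential game, a mixed equilibrium is stabilizable by stakes if and only if at least three players mix and $M$ is not cooperative.*

**Proof.** Necessity is Proposition 3(a,b). For sufficiency, take two mixing players with $d_1\le d_2$. By Lemma 1, $M_{12}M_{21}=M_{12}M_{12}^\top$ has a positive leading eigenvalue $\nu$. Then

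$$\det(I+s(N_1+N_2))=\prod_l(1-s^2\nu_l)$$

is negative for $s$ just above $\nu^{-1/2}$. Hence $\det(I+DM)<0$ for some positive $D$, and scaling $D$ down gives a singular matrix. Apply Proposition 4. $\square$

One triple of players can certify the second condition. If a nondegenerate $M$ is cooperative, the span of its cones is invariant under $M$ and the $P_i$, so each $K_i$ has nonempty interior in $V_i$. By (F2), every product $M_{ij}M_{jl}M_{li}$ then has its spectral radius as an eigenvalue. A single triple for which this fails rules out cooperation.

With two rules per player the blocks are scalars $m_{ij}$. If the off-diagonal ones are nonzero, $M$ is cooperative exactly when relabelling some players' rules makes them all positive.

**Corollary 2** *For almost every game with two rules per player, a mixed equilibrium is stabilizable by stakes if and only if $M$ is not cooperative and has a negative principal minor.*

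**Proof.** Expanding in the principal submatrices $M_J$,

$$\det(I+DM)=\sum_J\det M_J\prod_{i\in J}D_i.$$

If no minor is negative, then $\det M>0$ and the sum exceeds one. So necessity follows from Proposition 3(b,c).

Conversely, suppose that both conditions hold. They are incompatible for two mixing players, so at least three mix. Lemma 1 shows that $M$ is nondegenerate and that each scalar $m_{ij}m_{ji}$ is nonzero, hence leading. If $\det M_J<0$, take $D_i$ large on $J$ and sufficiently small elsewhere. Then $\det(I+DM)<0$, and scaling $D$ down gives a singular matrix. Apply Proposition 4. $\square$

With $d$ mixing players there are $2^{d(d-1)}$ sign patterns for $M$. The criterion can fail only for the $2^{d-1}$ cooperative patterns and the $2^{d(d-1)/2}$ patterns with $m_{ij}m_{ji}<0$ for every pair.

**Example 1.** Let $R_i=\{-1,1\}$, $\alpha^i=1$, and

$$\gamma^i_\infty(r)=-r^i\sum_{j\ne i}r^j,$$

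so that each player prefers the less crowded side. At the uniform equilibrium $m_{ij}=-1$ for $i\ne j$, and $\operatorname{tr}M^3=-n(n-1)(n-2)$. By Propositions 3 and 4, for $n\ge2$ the equilibrium is stabilizable by stakes exactly when $n\ge3$. The same holds for any symmetric mixed equilibrium of a symmetric two-rule game with strict strategic substitutes, such as a market entry game or the volunteer's dilemma, since $M$ is then a positive multiple of this matrix.

For $n=3$ the cancellation can be checked by hand. Write $[a,b,c]=I+\operatorname{diag}(a,b,c)M$ and $Q=[\tfrac12,\tfrac12,\tfrac12]$. Then

$$Q\,[5,\tfrac12,5]^2\,[2,2,\tfrac12]^2\,Q\,[\tfrac12,5,5]^2\,Q=0.$$

Indeed, $Q$ kills $(1,1,1)$ and acts as $3/2$ on the plane spanned by $(2,-1,-1)$ and $(0,1,-1)$. The rightmost square sends these two vectors to $(9,9,9)$ and $(0,36,-36)$. The middle square sends $(0,1,-1)$ to $(-3,6,-3)$, which the leftmost square sends to $(27,27,27)$.

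So the uniform equilibrium is stochastically asymptotically stable if the players independently face stakes $\tfrac12$, $2$ and $5$ with probabilities $\tfrac56$, $\tfrac1{12}$ and $\tfrac1{12}$. It is a saddle point of the potential, and it is unstable in each of the 27 games that can be drawn.

The next example shows that the hypothesis on a pair of players cannot simply be dropped from Proposition 4.

**Example 2.** In the game of Jordan (1993), $R_i=\{-1,1\}$ and the payoffs are $r^1r^2$, $r^2r^3$ and $-r^3r^1$. At its uniform equilibrium, $M$ is nondegenerate and not cooperative, and $I+M$ is singular. However, every product $m_{ij}m_{ji}$ vanishes. A step, and its cofactor matrix conjugated by $\operatorname{diag}(1,-1,1)$, are

$$\begin{pmatrix}1&a&0\\0&1&b\\-c&0&1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&bc&c\\a&1&ac\\ab&b&1\end{pmatrix}.$$

The second matrix has positive entries and row sums above one. Taking cofactor matrices is multiplicative, so some $2\times2$ minors of $A_{t,0}$ grow exponentially. Thus $\chi>0$ in every stakes environment.

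Nearby games still have $\det M<0$ and $m_{12}m_{23}m_{31}<0$. By Corollary 2, the completely mixed equilibrium of almost every sufficiently close game is stabilizable by stakes.

## 4 Conclusion

The average game settles the stability of a strict equilibrium. It does not settle the stability of a regular mixed equilibrium, and with three or more mixing players this can remain so even when all drawn games represent the same preferences.

The results are local. The stakes required may be large, and we give no lower bound on the size of the neighborhood from which convergence is likely.

The classification is also incomplete outside the two classes of Section 3.4. Proposition 4 does not cover equilibria at which no product $M_{ij}M_{ji}$ has a leading eigenvalue. Nor do our results decide the noncooperative case with three or more mixing players in which $\det(I+DM)$ is always positive but sometimes at most one. There stability would have to come without exact cancellation.

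## References

[1] Anderson, B.D.O., and J.B. Moore (1981) "Time-Varying Feedback Laws for Decentralized Control," *IEEE Transactions on Automatic Control*, **26**: 1133–1139.

[2] Arnold, L., H. Crauel, and V. Wihstutz (1983) "Stabilization of Linear Systems by Noise," *SIAM Journal on Control and Optimization*, **21**: 451–461.

[3] Birkhoff, G. (1967) "Linear Transformations with Invariant Cones," *American Mathematical Monthly*, **74**: 274–276.

[4] Castelani, E.V., J.A.N. Cossich, A.J. Santana, and E.C. Viscovini (2021) "Invariant Cones for Semigroups and Controllability of Bilinear Control Systems," arXiv:2107.11475.

[5] Cauvin, P.-L., D. Legacci, and P. Mertikopoulos (2025) "The Impact of Uncertainty on Regularized Learning in Games," arXiv:2506.13286.

[6] Furstenberg, H., and H. Kesten (1960) "Products of Random Matrices," *Annals of Mathematical Statistics*, **31**: 457–469.

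[7] Germano, F. (2004) "Stochastic Evolution of Rules for Playing Normal Form Games," Working Paper 761, Universitat Pompeu Fabra. Published version in *Theory and Decision* (2007), **62**: 311–333. Numbering refers to the working paper.

[8] Giannou, A., E.-V. Vlatakis-Gkaragkounis, and P. Mertikopoulos (2021) "Survival of the Strictest: Stable and Unstable Equilibria under Regularized Learning with Partial Information," arXiv:2101.04667.

[9] Guillemin, V., D. Quillen, and S. Sternberg (1967) "The Classification of the Irreducible Complex Algebras of Infinite Type," *Journal d'Analyse Mathématique*, **18**: 107–112.

[10] Harsanyi, J.C. (1973) "Oddness of the Number of Equilibrium Points: A New Proof," *International Journal of Game Theory*, **2**: 235–250.

[11] Jordan, J.S. (1993) "Three Problems in Learning Mixed-Strategy Nash Equilibria," *Games and Economic Behavior*, **5**: 368–386.

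[12] Kroumi, D. (2026) "Stochastic Evolutionary Stability under Random Payoffs: Beyond First-Order Invasion Tests," arXiv:2611.41637.

[13] Pliss, V.A. (1972) "On a Conjecture of Smale," *Differentsial'nye Uravneniya*, **8**: 268–282.

[14] Ritzberger, K., and J.W. Weibull (1995) "Evolutionary Selection in Normal-Form Games," *Econometrica*, **63**: 1371–1399.

[15] Shugart, H., and J.M. Altschuler (2025) "Negative Stepsizes Make Gradient-Descent-Ascent Converge," arXiv:2505.01423.

[16] Swenson, B., R. Murray, and S. Kar (2020) "Regular Potential Games," *Games and Economic Behavior*, **124**: 432–453.

[17] Zheng, X.-D., C. Li, S. Lessard, and Y. Tao (2017) "Evolutionary Stability Concepts in a Stochastic Environment," *Physical Review E*, **96**: 032414.
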